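# Sharp limits of improved prediction for a multivariate normal distribution with unknown mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract** One further observation is to be predicted under the Kullback–Leibler loss from $n\ge2$ observations of $N_d(\mu,\sigma^2I_d)$, with $\mu$ and $\sigma$ unknown. We ask how much a minimax predictive density can gain over the best invariant one. Far from the origin, Kato's shrinkage density gains an amount of order $\sigma^2/\|\mu\|^2$. We show that the best possible decay, in the sense of a lower limit, is $\kappa/\log^2(\|\mu\|/\sigma)$, where $\kappa$ is an explicit function of $n$ and $d$. For $d\ge3$ it is attained by inserting a logarithmic factor into Kato's prior, and for every $d$ by a perturbation of the best invariant density. The same constant governs shrinkage toward large sets. On a set of means of small Assouad codimension $\varepsilon$, a minimax density can guarantee a gain of at most $\{\kappa+o(1)\}\varepsilon^2$ uniformly in $\sigma$, and Cantor sets attain this bound as $\varepsilon\to0$.

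**Keywords** Assouad codimension · Bayesian prediction · Hardy inequality · Kullback–Leibler divergence · Minimaxity · Right invariant prior · Shrinkage prior

## 1 Introduction

Suppose that $X_1,\dots,X_n$ and $Y$ are independent $N_d(\mu,\sigma^2I_d)$ vectors, where $n\ge2$, $d\ge1$, and $\theta=(\mu,\sigma)\in\Theta=\mathbb R^d\times(0,\infty)$ is unknown. A predictive density $\hat p$ for $Y$ based on $X_{(n)}=(X_1,\dots,X_n)$ has the risk

$$R(\theta,\hat p)=E_\theta\log\frac{p(Y|\theta)}{\hat p(Y|X_{(n)})}.$$

Write $x_{n+1}=y$, and for $l=n,n+1$ put $\bar x_l=l^{-1}\sum_{j\le l}x_j$ and $s_l^2=\sum_{j\le l}\|x_j-\bar x_l\|^2$. The right invariant prior $\nu(\mathrm d\theta)=\mathrm d\mu\,\mathrm d\sigma/\sigma$ gives the multivariate $t$ density

$$\hat p_R(y|x_{(n)})\propto s_n^{(n-1)d}s_{n+1}^{-nd}.$$

It has constant risk and is best invariant and minimax (Liang and Barron 2004). Thus $\hat p$ is minimax exactly when its *gain*

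$$\Delta(\theta)=R(\theta,\hat p_R)-R(\theta,\hat p)$$

is nonnegative on $\Theta$.

For known $\sigma$ and $d\ge3$, improvements on the best invariant density were obtained by Komaki (2001) and George et al. (2006). For unknown $\sigma$ and $d\ge3$, Kato (2009) proved that the Bayesian predictive density $\hat p_{LT}$ under the prior $\|\mu\|^{-(d-2)}\sigma^{-1}$ of Lin and Tsai (1973) has a positive gain everywhere. Boisbunon and Maruyama (2014) extended this to a class of priors, and also covered $d=1,2$ when $n=2$. Komaki (2006, 2007) found large-sample improvements in location-scale models from the hyperbolic geometry of the parameter space.

These results show that a gain is possible. To our knowledge, it has not been determined how far from the shrinkage target the gain can persist, or how it depends on the size of the target. We answer both questions for fixed $n$ and $d$ in terms of one constant,

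$$\kappa=\frac18\left[\psi'\!\left\{\frac{(n-1)d}2\right\}-\psi'\!\left(\frac{nd}2\right)\right],$$

where $\psi$ is the digamma function. For example, $\kappa=1/\{8(n-1)^2\}$ when $d=2$. Since $s_n^2/s_{n+1}^2\sim Beta\{(n-1)d/2,d/2\}$, we have

$$\kappa=V/2,\qquad V=\operatorname{Var}\xi,\qquad \xi=\log(s_{n+1}/s_n).$$

Put $\lambda=\|\mu\|/\sigma$. The gain of $\hat p_{LT}$ has exact order $\lambda^{-2}$ as $\lambda\to\infty$ (Sect. 4), whereas the optimal decay turns out to be $\kappa/\log^2\lambda$. The additional gain comes from adjusting the spread of the predictive density.

Several of our tools have precedents. Bounding a Bayes risk difference by an energy of the prior goes back to Brown (1971) and, in prediction, Brown et al. (2008). Li and Komaki (2026) use this method in Gamma models, where a trigamma difference also appears as a step variance. Our test priors are modelled on near-extremal functions for Hardy inequalities, whose relation to the size of the singular set is studied by Koskela and Zhong (2003) and Lehrbäck (2017). The perturbation in Sect. 5 uses integration by parts in the manner of Stein (1981), and averages over shrinkage centres in the spirit of George (1986).

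Section 2 states the results. Section 3 proves the bounds on the gain. Section 4 treats the modified prior, and Sect. 5 gives the constructions for general targets. Throughout, $c$, $C$ and implied constants depend only on $n$ and $d$ unless otherwise stated.

## 2 Main results

### 2.1 The gain far from the origin

The first theorem is a lower bound on the risk of every minimax predictive density. No invariance or Bayesian form is assumed.

**Theorem 1** *Let $n\ge2$ and $d\ge1$. The gain of any minimax predictive density satisfies*

$$\liminf_{\sigma\to0}\,(\log\sigma)^2\Delta(\mu,\sigma)\le\kappa\quad\text{for almost every }\mu\in\mathbb R^d.$$

*In particular, $\liminf_{\lambda\to\infty}(\log\lambda)^2\Delta(\theta)\le\kappa$.*

For $d\ge3$ and $T\ge1$, define the improper prior $\pi_T$ by

$$\mu|(g,\sigma)\sim N_d(0,g\sigma^2I_d),\qquad (g,\sigma)\sim\{T+\log(1+g)\}\,\sigma\,\mathrm dg\,\mathrm d\sigma,\quad g,\sigma>0 .$$

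Without the factor in braces, this is the prior used by Kato (2009).

**Theorem 2** *Let $n\ge2$ and $d\ge3$. For all sufficiently large $T$, the Bayesian predictive density based on $\pi_T$ has a positive gain at every $\theta$, and*

$$\lim_{\lambda\to\infty}(\log\lambda)^2\Delta(\theta)=\kappa .$$

### 2.2 General targets

Let $K\subset\mathbb R^d$ be nonempty, and let $\delta_K(\mu)$ be the distance from $\mu$ to $K$. The set $K$ is *porous* if, for some $c_K>0$, every ball of every radius $r>0$ contains a point with $\delta_K\ge c_Kr$.

The *Assouad codimension* $\operatorname{codim}K$ is the supremum of those $\beta\ge0$ for which

$$\bigl|\{\mu:\|\mu-x\|\le r,\ \delta_K(\mu)\le\varrho r\}\bigr|\le C_{K,\beta}\,\varrho^\beta r^d\qquad(x\in\mathbb R^d,\ r>0,\ 0<\varrho\le1),\tag{1}$$

where $|\cdot|$ is Lebesgue measure. It equals $d$ minus the Assouad dimension of $K$ (see Käenmäki et al. 2013), and it is positive if and only if $K$ is porous (Luukkainen 1998).

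**Theorem 3** *Let $n\ge2$ and $d\ge1$, and let $K$ be nonempty and porous. There are a predictive density and a constant $c>0$, depending on $K$, such that*

$$\Delta(\theta)\ge\frac{c}{\log^2\{2+\delta_K(\mu)/\sigma\}}\quad\text{for all }\theta,$$

*and $\log^2\{\delta_K(\mu)/\sigma\}\,\Delta(\theta)\to\kappa$ as $\delta_K(\mu)/\sigma\to\infty$.*

By Theorem 1, this limit cannot be increased. The case $K=\{0\}$ shows that Theorem 1 is sharp for every $n\ge2$ and $d\ge1$.

We next consider the gain on the target itself. Define

$$\gamma(K)=\sup_{\hat p\ \mathrm{minimax}}\ \inf_{\mu\in K,\ \sigma>0}\Delta(\mu,\sigma).$$

For $0<\varepsilon\le1/2$, put $q=2^{-1/(1-\varepsilon)}$. Let $\mathcal C\subset[0,1]$ be the Cantor set formed by repeatedly keeping the two end subintervals of relative length $q$, and let

$$K_\varepsilon=\Bigl(\bigcup_{j\ge0}q^{-j}\mathcal C\Bigr)\times\mathbb R^{d-1}.$$

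**Theorem 4** *Let $n\ge2$ and $d\ge1$.*

(i) *For every $\eta>0$ there is $\varepsilon_0=\varepsilon_0(\eta,n,d)>0$ such that every nonempty $K$ with $\operatorname{codim}K\le\varepsilon_0$ satisfies*

$$\gamma(K)\le(1+\eta)\,\kappa\,(\operatorname{codim}K)^2 .$$

(ii) *We have $\operatorname{codim}K_\varepsilon=\varepsilon$, and $\gamma(K_\varepsilon)/\varepsilon^2\to\kappa$ as $\varepsilon\to0$.*

Theorems 3 and 4(i) give the following.

**Corollary 1** *For nonempty $K$, $\gamma(K)>0$ if and only if $K$ is porous.*

A uniform gain is therefore possible on a sphere or a finite union of hyperplanes, but not on $\mathbb Z^d$. For $d=1$ it is possible on $\{2^{-j}:j\ge1\}$ but not on $\{1/j:j\ge1\}$. The case of an interval parallels a known fact in point estimation: when the scale is unknown, bounding the location does not lower the minimax risk (see Marchand and Strawderman 2012).

We do not compute the threshold for $T$ in Theorem 2. The densities in Theorems 3 and 4(ii) are not claimed to be Bayesian, and we make no claim of admissibility.

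## 3 Proofs of Theorems 1 and 4(i)

### 3.1 A Bayes risk inequality

If $\hat p$ has gain $\Delta$, then the predictive density $r^d\hat p(x_0+ry\,|\,x_0+rx_{(n)})$ has gain $\Delta(x_0+r\mu,r\sigma)$. We call this operation *rescaling*. In this section $\hat p$ is minimax and $h=\hat p/\hat p_R$.

**Lemma 1** *We have $E_\theta|\log h|\le C$ and $|\Delta(\mu,\sigma)-\Delta(\mu',\sigma)|\le C_0\|\mu-\mu'\|/\sigma$, where $C_0$ depends only on $n$ and $d$.*

*Proof* Note that $(\log h)_+\le\hat p/p(y|\theta)+|\log\{p(y|\theta)/\hat p_R\}|$. The first term has mean one, and by invariance the second has a finite mean free of $\theta$. Since $E_\theta\log h\ge0$, the first claim follows.

The joint density $p_{\mu,\sigma}$ of the $n+1$ observations satisfies $\|\nabla_\mu p_{\mu,\sigma}\|\le C\sigma^{-1}p_{\mu,2\sigma}$. Integrating this bound against $|\log h|$ along the segment from $\mu$ to $\mu'$ gives the second claim. □

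For $\theta=(\mu,\sigma)$ and $z=(x,s)$ in $\Theta$, put

$$L=\log\frac\sigma s,\qquad\Lambda=1+\frac{\|\mu-x\|+|\sigma-s|}{\min(\sigma,s)}.$$

If $D(\theta)=\sigma+\delta(\mu)$ with $\delta$ nonnegative and 1-Lipschitz, then

$$|\log D(\theta)-\log D(z)|\le\log\Lambda.\tag{2}$$

In particular $|L|\le\log\Lambda$. When $z=(\bar x_l,s_l)$, the distribution of $\Lambda$ is free of $\theta$. Moreover $E\Lambda^p<\infty$ for $p<1$, because $s_l^2/\sigma^2\sim\chi^2_{(l-1)d}$.

Let $\zeta(\theta)=c_d(1+\|\mu\|+\sigma)^{-d-1}$, with $c_d$ chosen so that $\zeta_0(\mu)=\zeta(\mu,0)$ is a probability density. Then $\int\zeta\,\mathrm d\mu=1/(1+\sigma)$.

**Lemma 2** *Let $F>0$, $Q\ge0$ and $b$ be measurable functions on $\Theta$ with $\int\zeta F\,\mathrm d\nu<\infty$, $F\le\max(\sigma,1/\sigma)^{1/16}$ and $|b|\le1/16$. Put $R_F=\log F(\theta)-\log F(z)-b(z)L$, and suppose that for all $\theta$ and $z$,*

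$$|\log F(\theta)-\log F(z)|\le\tfrac1{16}\log\Lambda,\qquad R_F^2\le\Lambda^{1/2}\{Q(\theta)+Q(z)\}.$$

*Then, for $0<\alpha\le1/2$,*

$$\int\zeta F\Delta\,\mathrm d\nu\le\int\zeta F\left\{\frac{\kappa b^2}{1-\alpha}+C_\alpha(|b|^3+Q)\right\}\mathrm d\nu+C_\alpha,$$

*where $C_\alpha$ depends only on $\alpha$, $n$ and $d$.*

*Proof* Let $\Pi$ be the σ-finite joint measure of $(\theta,X_{(n)},Y)$ under the prior $\nu$, and take $z=(\bar x_n,s_n)$. For fixed standardized errors $(X_j-\mu)/\sigma$, the map $\theta\mapsto z$ preserves $\nu$. Hence $z$ has marginal measure $\nu$ and is independent of these errors, and so of $\Lambda$. Also, under $\Pi$, $Y$ has density $\hat p_R$ given $X_{(n)}$, and $s_{n+1}^2/\sigma^2\sim\chi^2_{nd}$ given $(X_{(n)},Y)$.

Write $f=\zeta F$, $b=b(z)$, $f_1=f(z)\mathrm e^{bL}$ and $\Phi(a,a')=a\log(a/a')-a+a'$. The elementary inequality $aw\le\Phi(a,a')+a'(\mathrm e^w-1)$ gives

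$$\alpha f(\theta)\log h\le\Phi\{f(\theta),f_1\}+f_1(h^\alpha-1).\tag{3}$$

By Lemma 1, the left side is $\Pi$-integrable with integral $\alpha\int f\Delta\,\mathrm d\nu$.

Consider the last term of (3). Given $(X_{(n)},Y)$, the mean of $\mathrm e^{bL}$ is $\mathrm e^{b\xi}$ times a function of $b$. Apply Hölder's inequality with $p=1/(1-\alpha)$ and use $\int h\hat p_R\,\mathrm dy=1$. This gives

$$E_\Pi\{\mathrm e^{bL}(h^\alpha-1)|X_{(n)}\}\le E\mathrm e^{bL}\left\{\frac{(E\mathrm e^{pb\xi})^{1/p}}{E\mathrm e^{b\xi}}-1\right\}\le(p-1)\kappa b^2+C|b|^3,\tag{4}$$

where $b$ is held fixed in the unconditional means. The last step expands the cumulant generating function of $\xi$, which is finite on $(-1,1)$. Note that $(p-1)/\alpha=1/(1-\alpha)$.

For the other term, use $\Phi(a,a')\le\max(a,a')\log^2(a/a')$. We have $\log\{f(\theta)/f_1\}=R_F+\log\{\zeta(\theta)/\zeta(z)\}$, which is $O(\log\Lambda)$ by (2). Let

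$$\omega=\min(1,\|\mu-x\|+|\sigma-s|)\le\Lambda\min(1,\sigma,s).$$

If $\omega<1$, then $|\log\{\zeta(\theta)/\zeta(z)\}|\le C\omega$ and $\max\{f(\theta),f_1\}\le C\Lambda^{1/8}\min\{f(\theta),f(z)\}$. If $\omega=1$, then $\Phi\le C\Lambda^{1/8}\{f(\theta)+f(z)\}$. Since $\omega^2\le\omega^{1/4}$, in both cases

$$\Phi\{f(\theta),f_1\}\le C\Lambda^{5/8}\{\tilde f(\theta)+\tilde f(z)\},\qquad\tilde f(\theta)=f(\theta)\{Q(\theta)+\min(1,\sigma)^{1/4}\}.$$

The $\Pi$-integral of the right side is $C\int\tilde f\,\mathrm d\nu\le C\int fQ\,\mathrm d\nu+C$, by the growth bound on $F$. Together with (3) and (4), this proves the lemma. □

### 3.2 Proof of Theorem 1

Write $t=\max(0,-\log\sigma)$ and $t'=\max(0,-\log s)$. For $0<a\le1/32$, take

$$F(\theta)=(1+t/32)\sigma^a,\qquad b(\theta)=a-\frac{1\{\sigma<1\}}{32+t}.$$

As a function of $\log\sigma$, $\log F$ has derivative $b$ except at $\sigma=1$.

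If $|L|<t'/2$, Taylor's theorem gives $|R_F|\le CL^2/(1+t')^2$. Otherwise $1+t'\le1+2|L|$ and $|R_F|\le|L|$. In both cases $R_F^2\le C(1+|L|)^6(1+t')^{-4}$. So Lemma 2 applies with $Q=C(1+t)^{-4}$.

As $a\to0$, the integral $\int\zeta F(|b|^3+Q)\,\mathrm d\nu$ stays bounded, and

$$32\int\zeta Fb^2\,\mathrm d\nu\le\int_0^\infty\left\{\frac1{32+t}+a^2(32+t)\right\}\mathrm e^{-at}\,\mathrm dt+C\le\log\frac1a+C.$$

Since $\Delta\ge0$ and $\alpha$ is arbitrary,

$$\limsup_{a\to0}\frac1{\log(1/a)}\int_{\mathbb R^d}\int_0^\infty\zeta(\mu,\mathrm e^{-t})\,t\,\mathrm e^{-at}\Delta(\mu,\mathrm e^{-t})\,\mathrm dt\,\mathrm d\mu\le\kappa .$$

Let $\Delta_*(\mu)=\liminf_{t\to\infty}t^2\Delta(\mu,\mathrm e^{-t})$, which is measurable by Lemma 1. For each $\mu$, the inner integral divided by $\log(1/a)$ has lower limit at least $\zeta_0(\mu)\Delta_*(\mu)$. Fatou's lemma gives $\int\zeta_0\Delta_*\,\mathrm d\mu\le\kappa$. By rescaling,

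$$\int\zeta_0(u)\min\{\Delta_*(x_0+ru),2\kappa\}\,\mathrm du\le\kappa\quad\text{for all }x_0\text{ and }r>0.$$

Letting $r\to0$ at the Lebesgue points of $\min(\Delta_*,2\kappa)$ shows that $\Delta_*\le\kappa$ almost everywhere. The last assertion of the theorem follows by fixing one such $\mu\ne0$. □

### 3.3 Proof of Theorem 4(i)

Suppose that a minimax density has $\Delta\ge\gamma$ on $K\times(0,\infty)$. Fix $0<a\le\beta\le1/32$ and $0<\varrho\le1$. Put

$$\delta=\delta_K+\varrho,\quad D=\sigma+\delta(\mu),\quad w=\delta(\mu)/\sigma,\quad m=\min(w,1/w),$$

and take $F=\sigma^aD^{-\beta}$ and $b=a-\beta1\{w\le1\}$. Then $F\le\sigma^{a-\beta}$, $\int\zeta F\,\mathrm d\nu\le C\varrho^{-\beta}/a$, and

$$|R_F|=\beta\bigl|\log D(\theta)-\log D(z)-1\{w(z)\le1\}L\bigr|\le2\beta\log\Lambda .$$

We need a second bound on $R_F$. If $w(z)\le1$, then $w(\theta)\le\Lambda$ and

$$|R_F|/\beta=|\log\{1+w(\theta)\}-\log\{1+w(z)\}|\le\Lambda^2m(\theta)+m(z).$$

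If $w(z)>1$, then $|D(\theta)-D(z)|\le\Lambda s$ and $D(\theta)\ge D(z)/\Lambda$, so $|R_F|/\beta\le\Lambda^2m(z)$. Multiply the first bound to the power $15/8$ by the second to the power $1/8$. This shows that Lemma 2 applies with $Q=C\beta^2m^{1/8}$.

Now let $a\to0$. We have $|b|^j\le\beta^j1\{w\le1\}+a^2$ for $j=2,3$, and $a^2\int\zeta F\,\mathrm d\nu\to0$. Also,

$$\int_{w\le1}D^{-\beta}\frac{\mathrm d\sigma}\sigma\le\frac{\delta^{-\beta}}\beta,\qquad\int_0^\infty D^{-\beta}m^{1/8}\frac{\mathrm d\sigma}\sigma\le16\,\delta^{-\beta}.$$

Put $J=\int\zeta_0\delta^{-\beta}\,\mathrm d\mu$, which is finite. Fatou's lemma on the left, dominated convergence on the right and $\zeta\le\zeta_0$ yield

$$\int\zeta D^{-\beta}\Delta\,\mathrm d\nu\le\frac J\beta\left(\frac{\kappa\beta^2}{1-\alpha}+C'_\alpha\beta^3\right)+C_\alpha.\tag{5}$$

Assume that

$$(\gamma-C_0\beta^3)(\beta^3/2)^\beta>\frac{\kappa\beta^2}{1-\alpha}+C'_\alpha\beta^3.\tag{6}$$

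On $\{w\le\beta^3\}$ we have $D\le2\sigma$, and $\Delta\ge\gamma-C_0\beta^3$ by Lemma 1. Moreover,

$$\int_{w\le\beta^3}\zeta_0\sigma^{-\beta}\,\mathrm d\nu=\frac{\beta^{3\beta}J}\beta,\qquad\int(\zeta_0-\zeta)\sigma^{-\beta}\,\mathrm d\nu=\int_0^\infty\frac{\sigma^{-\beta}}{1+\sigma}\,\mathrm d\sigma=\frac\pi{\sin\pi\beta}.$$

Since $\Delta\ge0$ elsewhere, the left side of (5) is at least

$$(\gamma-C_0\beta^3)\,2^{-\beta}\left(\frac{\beta^{3\beta}J}\beta-\frac\pi{\sin\pi\beta}\right).$$

Hence (6) bounds $J$ by a constant that depends on neither $\varrho$ nor $K$. On the other hand,

$$J\ge c\varrho^{-\beta}\,|\{\mu:\|\mu\|\le1,\ \delta_K(\mu)\le\varrho\}|.$$

By rescaling, the same bound holds for every set $(K-x)/r$. This is (1), so (6) implies $\operatorname{codim}K\ge\beta$.

It follows that whenever $\operatorname{codim}K<\beta\le1/32$,

$$\gamma(K)\le C_0\beta^3+(2/\beta^3)^\beta\left(\frac{\kappa\beta^2}{1-\alpha}+C'_\alpha\beta^3\right).$$

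Choose $\alpha$ with $1/(1-\alpha)<1+\eta$. Since $(2/\beta^3)^\beta\to1$ as $\beta\to0$, the right side is at most $(1+\eta)\kappa\beta^2$ for all small $\beta$. Letting $\beta\downarrow\operatorname{codim}K$ completes the proof. □

## 4 Proof of Theorem 2

For $l=n,n+1$, put $w_l=l\|\bar x_l\|^2/s_l^2$. Let $W_l$ have density proportional to $u^{d/2-2}(1+u)^{-(ld/2-1)}$ on $(0,\infty)$, and let $P_l$ be its distribution function. We use two results of Kato (2009), valid for $n\ge2$ and $d\ge3$.

(a) Under his prior, the posterior density of $t=1/(1+lg)$ given $l$ observations is proportional to $t^{d/2-2}(1+w_lt)^{-(ld/2-1)}$ on $(0,1)$. This is the calculation in his Eqs. (4) and (5).

(b) With $Z_l=\bar X_l/\sigma$, the gain of $\hat p_{LT}$ is

$$\Delta_{LT}=\left(\tfrac d2-1\right)\bigl(E\log\|Z_n\|^2-E\log\|Z_{n+1}\|^2\bigr)+\bigl\{E\log P_{n+1}(w_{n+1})-E\log P_n(w_n)\bigr\},$$

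and the term in braces is nonnegative. See his Sect. 3.2 and Eq. (13).

We first find the order of $\Delta_{LT}$. Let $Z\sim N_d(0,I_d)$. Since $d\ge3$, we have $E\|\mu/\sigma+\sqrt vZ\|^{-2}\asymp(1+\lambda^2)^{-1}$ for $1/(n+1)\le v\le1/n$. Thus $Ew_l^{-1}\le C/(1+\lambda^2)$, and the heat equation gives

$$E\log\|Z_n\|^2-E\log\|Z_{n+1}\|^2=(d-2)\int_{1/(n+1)}^{1/n}E\|\mu/\sigma+\sqrt vZ\|^{-2}\,\mathrm dv\asymp\frac1{1+\lambda^2}.\tag{7}$$

The upper tail of $W_l$ has index $(l-1)d/2\ge3/2$, and $P_l(w)\asymp w^{d/2-1}$ near zero. So $|\log P_l(w)|\le C/w$, and (b) yields

$$\Delta_{LT}\asymp(1+\lambda^2)^{-1}.\tag{8}$$

Let $\phi_l=\phi_l(w_l)\ge0$ be the posterior mean of $\log(1+g)$ in (a). The predictive density based on $\pi_T$ is $\hat p_{LT}(T+\phi_{n+1})/(T+\phi_n)$, so its gain is

$$\Delta=\Delta_{LT}+E\log(T+\phi_{n+1})-E\log(T+\phi_n).\tag{9}$$

Since $1+g=\{1+(l-1)t\}/(lt)$,

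$$\phi_l(w)=\log\frac wl+E\left[\log\left\{1+\frac{(l-1)W_l}w\right\}-\log W_l\ \middle|\ W_l<w\right].$$

For $w\ge1$, the tail bound shows that this is $\log(w/l)-E\log W_l+O(1/w)$. For $w\le1$ it is bounded, by (a) and $1+g\le1/t$.

Put $S_l=s_l^2/\sigma^2\sim\chi^2_{(l-1)d}$. We have $E\log W_l=\psi(d/2-1)-\psi\{(l-1)d/2\}$ and $E\log S_l=\log2+\psi\{(l-1)d/2\}$. Therefore

$$\phi_l=\log\|Z_l\|^2-(\log S_l-E\log S_l)-\log2-\psi(d/2-1)+O\{\log(1+1/w_l)\}.$$

The constant term does not depend on $l$. The first four absolute moments of the remainder are $O(Ew_l^{-1})$. The ratio $\|Z_l\|^2/(1+\lambda^2)$ and its reciprocal have bounded means, and the ratio tends to one in probability as $\lambda\to\infty$. Its logarithm is thus bounded in $L^4$ and tends to zero in $L^2$.

Consequently the fourth central moment of $\phi_l$ is bounded. With (7), the mean $m_l$ and variance $V_l$ of $\phi_l$ satisfy

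$$m_l=\log(1+\lambda^2)+O(1),\quad m_{n+1}-m_n=O\{(1+\lambda^2)^{-1}\},\quad\lim_{\lambda\to\infty}V_l=\psi'\{(l-1)d/2\}.$$

Apply $|\log(1+x)-x+x^2/2|\le|x|^3/\min(1,1+x)$ with $x=(\phi_l-m_l)/(T+m_l)$, noting that $1/(1+x)\le1+|\phi_l-m_l|$. With $\tau=T+m_n$, (9) becomes

$$\Delta=\Delta_{LT}+\frac{V_n-V_{n+1}}{2\tau^2}+O\left\{\frac1{\tau^3}+\frac1{\tau(1+\lambda^2)}\right\},$$

uniformly in $T\ge1$.

Since $V_n-V_{n+1}\to8\kappa$, there is $\lambda_0$, free of $T$, such that $V_n-V_{n+1}\ge4\kappa$ for $\lambda\ge\lambda_0$. In that range, for large $T$, the second term exceeds the first error term, and $\Delta_{LT}$ exceeds the second error term by (8). For $\lambda\le\lambda_0$, $\Delta_{LT}$ is bounded away from zero and all other terms are $O(1/T)$. Hence $\Delta>0$ everywhere for large $T$.

Finally, $\tau\sim2\log\lambda$ as $\lambda\to\infty$, so $(\log\lambda)^2\Delta\to\kappa$. □

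## 5 Proofs of Theorems 3 and 4(ii)

### 5.1 Perturbations of the best invariant density

For functions of $z=(x,s)\in\Theta$, a dot denotes $s\,\partial/\partial s$. We say that a predictive density has *gain estimate* $\Psi$ if $\Delta(\theta)=E_\theta\Psi(\bar X_{n+1},s_{n+1})$ for all $\theta$.

**Lemma 3** *Let $A:\Theta\to(0,\infty)$ and $H:\Theta\to\mathbb R^d$ be $C^1$, and put*

$$M=s\|\nabla_xA\|+|\dot A|+\|H\|+s\|\nabla_xH\|+\|\dot H\|.$$

*There is $c_1=c_1(n,d)\in(0,1)$ such that, if $\sqrt A\le c_1$ and $M\le c_1\sqrt A$ on $\Theta$, some predictive density has gain estimate*

$$\Psi=\dot A+s\operatorname{div}_xH-\frac{A^2}{2V}+O(A^3+AM+M^2).$$

*Proof* Put $c_n=\sqrt{n(n+1)}$ and $v=\sqrt{n/(n+1)}\,(y-\bar x_n)$. We evaluate $A$ and $H$ at

$$x=\bar x_{n+1}=\bar x_n+v/c_n,\qquad s=s_{n+1}=(s_n^2+\|v\|^2)^{1/2}.$$

Under every $\theta$, the vector $\omega=v/s$ is spherically symmetric and independent of $(x,s)$. The variable $U=\|\omega\|^2$ has the $Beta\{d/2,(n-1)d/2\}$ density $p$, and $\xi=\xi(U)=-\frac12\log(1-U)$.

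Define

$$\mathcal Tg=(d-ndu)g+2u(1-u)\partial_ug=\frac{\partial_u\{2u(1-u)pg\}}p,$$

and let

$$S(u)=\frac{E\xi-\xi(u)}V,\qquad\chi(u)=\frac{\int_0^uSp}{2u(1-u)p(u)}.$$

Then $\chi$ is smooth on $[0,1)$ and $\mathcal T\chi=S$. Since $\int_0^uSp=-\int_u^1Sp$, we have $|\chi|\le C(1+\xi)$. Also $ES^2=1/V$, and integration by parts gives $E\{U\chi(U)\}=-E(S\xi)=1$.

Fix a smooth function $\vartheta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put $g(u,A)=A\chi(u)\vartheta\{\sqrt A\,\xi(u)\}$. The predictive density is

$$\hat p=(1+a)\hat p_R,\qquad a=s^{nd}\operatorname{div}_v\bigl[s^{-nd}\{c_nsH+g(U,A)v\}\bigr],$$

where $x_{(n)}$ is held fixed in the differentiation. The chain rule gives

$$a=\mathcal Tg+\partial_Ag\left(U\dot A+\frac{s\,\omega\cdot\nabla_xA}{c_n}\right)+s\operatorname{div}_xH+c_n\,\omega\cdot\{\dot H-(nd-1)H\}.\tag{10}$$

Both $A^{-1}\mathcal Tg$ and $\partial_Ag$ are $O(1+\xi)$ and vanish for $\xi>2/\sqrt A$. For $\xi<1/\sqrt A$ they equal $S$ and $\chi$, respectively. Hence

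$$|a|\le C(A+M)\min(1+\xi,A^{-1/2}),$$

which is at most $1/2$ if $c_1$ is small.

As a function of $v$, $\hat p_R$ is proportional to $s^{-nd}$. The flux of the field in square brackets through the sphere $\|v\|=r$ is $O(r^{d-nd})$, which tends to zero as $r\to\infty$. So $\int a\hat p_R\,\mathrm dy=0$, and $\hat p$ is a probability density.

Now condition on $(x,s)$. The terms of (10) that are odd in $\omega$ have mean zero, and so does $\mathcal Tg$. Since $\xi$ has all moments, $E(U\partial_Ag)=1+O(A)$ and $E(\mathcal Tg)^2=A^2/V+O(A^3)$. Thus

$$\begin{aligned}E(a|x,s)&=\dot A+s\operatorname{div}_xH+O(AM),\\E(a^2|x,s)&=A^2/V+O(A^3+AM+M^2),\\E(|a|^3|x,s)&=O(A^3+M^3).\end{aligned}$$

Taking $\Psi=E\{\log(1+a)|x,s\}$ and expanding the logarithm proves the lemma. □

We next choose $A$ and $H$. Suppose that the closure of $K$ has measure zero. Let $B$ be the unit ball, and let $k$ be the probability density proportional to $(1-\|u\|^2)_+^2$. Let $G:\mathbb R\to(0,\infty)$ be $C^1$ with $0\le G'\le G$. With $t_z(u)=\log\{s/\delta_K(x-su)\}$, put

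$$A=\int kG(t_z)\,\mathrm du,\qquad H=\int u\,kG(t_z)\,\mathrm du,$$

$$A_0=\int_BG(t_z)\,\mathrm du,\qquad A_1=\int_BG'(t_z)\,\mathrm du,\qquad\Omega=\sup_\varphi\left|\int\varphi\,G(t_z)\,\mathrm du\right|.$$

The supremum is over 1-Lipschitz functions $\varphi$ that vanish outside $B$ and have integral zero.

**Lemma 4** *There is $c_2=c_2(n,d)>0$ such that, if $A_0\le c_2$ on $\Theta$, some predictive density has gain estimate*

$$\Psi=\int kG'(t_z)\,\mathrm du-\frac{A^2}{2V}+O\{A_0(A_0^2+A_1+\Omega)\}.$$

*Proof* For a kernel $\varphi$ supported in $B$, write

$$I_\varphi=\int\varphi\,G(t_z)\,\mathrm du=s^{-d}\int\varphi\left(\frac{x-\mu}s\right)G\left\{\log\frac s{\delta_K(\mu)}\right\}\mathrm d\mu .$$

If $\varphi$ is $C^1$, we may differentiate under the last integral, because $0\le G'\le G$ and $A_0<\infty$. This gives

$$s\nabla_xI_\varphi=I_{\nabla\varphi},\qquad\dot I_\varphi=\int\varphi\,G'(t_z)\,\mathrm du-I_{\operatorname{div}(u\varphi)}.$$

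In particular, $\dot A+s\operatorname{div}_xH=\int kG'(t_z)\,\mathrm du$.

Consider the kernels $u_jk$, together with $\partial_i\varphi$ and $\operatorname{div}(u\varphi)$ for $\varphi=k$ and $\varphi=u_jk$. Each is Lipschitz, has integral zero, and is bounded in absolute value by $C\sqrt k$. The first two properties give $M\le C(A_1+\Omega)$. The third, with $G'\le G$ and the Cauchy–Schwarz inequality, gives $M\le C\sqrt{AA_0}$. Since $A\le CA_0$, Lemma 3 applies and gives the claim. □

Both applications use $\ell(t)=\log(1+\mathrm e^t)$, which satisfies $0\le\ell''\le\ell'\le\ell$. For $u\in B$, put

$$\rho=\frac s{s+\delta_K(x)},\qquad\rho_u=\ell'\{t_z(u)\}=\frac s{s+\delta_K(x-su)}.$$

Since $|1/\rho_u-1/\rho|\le1$,

$$\rho/2\le\rho_u\le2\rho,\qquad\ell\{-t_z(u)\}=\log(1/\rho_u)=\log(1/\rho)+O(\rho).\tag{11}$$

If $\delta_K(x)\ge2s$, then $\ell(t_z)\le3\rho$ on $B$, and otherwise $\rho>1/3$. Hence

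$$\int_B\ell(t_z)\,\mathrm du\le C\bar\ell\rho,\qquad\text{where }\ \bar\ell=1+\sup_z\int_B\ell(t_z)\,\mathrm du.\tag{12}$$

### 5.2 Proof of Theorem 3

Here constants may depend on $K$. As $K$ is porous, (1) holds for some $\beta>0$. So the closure of $K$ has measure zero and $\bar\ell<\infty$. For $T\ge1$, take

$$G(t)=\frac V{T+\ell(-t)}+T^{-3/2}\ell(t),$$

which satisfies $0\le G'\le G$, and put $\tau=\tau(z)=T+\log(1/\rho)$.

By (11), the first summand at $t_z(u)$ is $V/\tau+O(\rho/T^2)$, and its derivative there is $V/\tau^2+O(\rho/T^2)$. Using (12) and $\rho\tau\le T+1$, we get

$$A=V/\tau+O(T^{-3/2}\rho),\qquad A_0=O(1/\tau),\qquad A_1+\Omega=O(\tau^{-2}+T^{-3/2}\rho).$$

For large $T$, Lemma 4 applies. Since $V-V/2=\kappa$, it gives

$$\Psi=\frac\kappa{\tau^2}+T^{-3/2}\int k\rho_u\,\mathrm du+O(\tau^{-3}+\rho T^{-2}).$$

The integral lies between $\rho/2$ and $2\rho$. Fix $T$ so large that $\Psi\ge\kappa/(2\tau^2)$ on $\Theta$. Then $\tau^2\Psi$ is bounded and tends to $\kappa$ as $\tau\to\infty$.

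By (2), $|\tau(z)-\tau(\theta)|\le2\log\Lambda$. So $\tau(z)/\tau(\theta)$ and its reciprocal are at most $1+2\log\Lambda$. Take $z=(\bar x_{n+1},s_{n+1})$, for which the distribution of $\Lambda$ is free of $\theta$. We obtain $\Delta(\theta)\ge c/\tau(\theta)^2$, and dominated convergence gives $\tau(\theta)^2\Delta(\theta)\to\kappa$ as $\tau(\theta)\to\infty$. Since $\tau(\theta)=T+\log\{1+\delta_K(\mu)/\sigma\}$, the theorem follows. □

### 5.3 Proof of Theorem 4(ii)

The distance $\delta$ to $K_\varepsilon$ depends only on the first coordinate, and we regard it as a function on $\mathbb R$. For each $j\in\mathbb Z$, the first factor of $K_\varepsilon$ is covered by disjoint *basic intervals* of length $q^j$, and meets each of them in a scaled copy of $\mathcal C$. Note that $1/4\le q<1/2$ and $2q=q^\varepsilon$.

Within a basic interval, the basic intervals $i$ generations later fill a fraction $(2q)^i=(q^i)^\varepsilon$. An interval of any length meets boundedly many basic intervals of comparable length. Hence (1) holds for $\beta=\varepsilon$ and for no larger $\beta$, so $\operatorname{codim}K_\varepsilon=\varepsilon$. By part (i), it remains to bound $\gamma(K_\varepsilon)$ from below.

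We first estimate averages of $\ell(t_z)$. The integral $m_0=\int_0^1\log(1/\delta)$ is finite, as is seen by summing over the gaps. With $g=1-2q$, self-similarity gives

$$m_0=2q\{m_0+\log(1/q)\}+g\{1+\log(2/g)\}.$$

Since $g\sim\varepsilon\log2$, it follows that $\varepsilon m_0\to1$ as $\varepsilon\to0$.

Fix a small $\eta>0$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\eta$ fixed, uniformly in $z$, and the constants $C$ do not depend on $\eta$. Given $z=(x,s)$, let $I=[x_1-s,x_1+s]$ and choose $j$ with $\eta s/4<q^j\le\eta s$. Let $\mathcal E$ be the union of the basic intervals of length $q^j$, and put $\mathcal E_z=\{u:x_1-su_1\in\mathcal E\}$.

On each such basic interval $J$, we have $0\le\log(1+s/\delta)-\log(|J|/\delta)\le\log(8/\eta)$. Hence

$$\varepsilon\int_J\log(1+s/\delta)=\{1+o(1)\}|J|.$$

The set $I\setminus\mathcal E$ has at most $C/\eta$ components. Each lies in a single gap, so the integral of $\log(1+s/\delta)$ over it is at most $Cs$. It follows that $\bar\ell\le C/\varepsilon$ for small $\varepsilon$. It also follows that, for every 1-Lipschitz $\varphi$ vanishing outside $B$,

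$$\varepsilon\int\varphi\,\ell(t_z)\,\mathrm du=\int_{\mathcal E_z}\varphi\,\mathrm du+O(\eta)+o(1).\tag{13}$$

Indeed, after the last $d-1$ coordinates are integrated out, $\varphi$ varies by $O(\eta)$ over each basic interval.

Now take

$$G=\varepsilon^2(V\ell+N\ell'),$$

where $N\ge1$ will depend only on $\eta$, $n$ and $d$. For small $\varepsilon$, (11) and (12) give $A_0+\Omega\le C\varepsilon\rho$ and $A_1\le CN\varepsilon^2\rho$. Lemma 4 therefore yields

$$\Psi=\varepsilon^2\int k\{V\rho_u+N\rho_u(1-\rho_u)\}\,\mathrm du-\frac{A^2}{2V}+O(\varepsilon\rho\,\Omega)+o(\varepsilon^2\rho).\tag{14}$$

We distinguish two cases.

Suppose first that $|I\setminus\mathcal E|\le\eta s$. For small $\varepsilon$, (13) gives $A=V\varepsilon\{1+O(\eta)\}$ and $\Omega=O(\eta\varepsilon)$. On $\mathcal E_z$ we have $\rho_u\ge1/(1+\eta)$. So (14) gives

$$\Psi\ge(V-V/2-C\eta)\varepsilon^2=(\kappa-C\eta)\varepsilon^2.$$

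Suppose next that $|I\setminus\mathcal E|>\eta s$. Then some component of $I\setminus\mathcal E$ has length at least $c\eta^2s$. On its middle third, $\delta\ge c\eta^2s/3$. Thus $1-\rho_u$ on the corresponding slab of $B$, and the $k$-probability of that slab, are bounded below by positive constants depending only on $\eta$ and $d$. By (11) and (14),

$$\Psi\ge(c_\eta N-C)\varepsilon^2\rho$$

for some $c_\eta>0$. Choose $N$ so that $c_\eta N-C\ge\kappa/\eta$.

For small $\eta$ and then small $\varepsilon$, the two cases show that $\Psi\ge0$ everywhere, so the density is minimax. They also show that $\Psi\ge(\kappa-C\eta)\varepsilon^2$ wherever $\rho\ge\eta$. If $\mu\in K_\varepsilon$, then $1/\rho\le1+\|x-\mu\|/s\le\Lambda$. Taking $z=(\bar x_{n+1},s_{n+1})$, we conclude that

$$\liminf_{\varepsilon\to0}\frac{\gamma(K_\varepsilon)}{\varepsilon^2}\ge(\kappa-C\eta)\,P(\Lambda\le1/\eta).$$

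Letting $\eta\to0$ completes the proof. □
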